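\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,lmodern}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}_d(\beta,L)}
\newcommand{\cc}[1]{\mathcal{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\top}
\newcommand{\Th}{\mathrm{TH}}
\newcommand{\thk}{\operatorname{th}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{\emph{#1}}\ }

\begin{document}

\begin{center}
{\Large\sc Confidence bands in the single-index model\\ under an arbitrary design}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf R\'esum\'e.}
Nous \'etudions les bandes de confiance honn\^etes dans le mod\`ele single-index, pour un plan d'exp\'erience connu mais quelconque et une classe de H\"older connue. Pour le plan le plus d\'efavorable, leur largeur moyenne optimale correspond \`a la dimension effective $(d+1)/2$, contre $1$ lorsque l'indice est connu.
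\smallskip

\noindent{\bf Mots-cl\'es.} Bande de confiance, Mod\`ele single-index, Vitesse minimax, Incidences.
\bigskip

{\bf Abstract.}
A single-index function of $d\ge2$ variables is observed in Gaussian white noise of level $\eps$. The design is a known but arbitrary probability measure on a cube, and the link belongs to a known H\"older ball of smoothness $\beta>0$. An oracle who knows the index can build a confidence band of mean width $\eps^{2\beta/(2\beta+1)}$, up to logarithms, for every design. We ask whether this can be done without the index, and the answer is no. For the least favourable design, the optimal width of an honest band, in the $L_r$ norm of the design, is
\[
\eps^{\min\{4\beta/(4\beta+d+1),\;2/r\}+o(1)},\qquad 1\le r<\infty .
\]
Thus the effective dimension for the mean width is $(d+1)/2$. One band gives the upper bound for all $r$. One absolutely continuous design gives the lower bound for all $\beta$ and $r$. We also show that a polynomial loss in mean width, with a small exponent, occurs for the uniform distribution on a suitable set of positive volume.
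\bigskip

\head{Model and set-up.}
Let $d\ge2$ and let $\mu$ be a known Borel probability measure on $\cc D=[-1,1]^d$, called the design. We observe
\begin{equation}\label{model}
Y_\eps(\mathrm{d}t)=F(t)\,\mu(\mathrm{d}t)+\eps W(\mathrm{d}t),\qquad t\in\cc D,
\end{equation}
where $0<\eps\le e^{-1}$ and $W$ is a centred Gaussian white noise with $\EE W(A)W(A')=\mu(A\cap A')$. Regression on $N$ fixed points with standard Gaussian errors is the case where $\mu$ is their empirical measure and $\eps=N^{-1/2}$.

Fix $\beta,L>0$ and let $m$ be the largest integer strictly below $\beta$. The H\"older ball $\mathbb H(\beta,L)$ consists of the functions $f$ on $\RR$ such that $\|f^{(j)}\|_\infty\le L$ for $0\le j\le m$ and $|f^{(m)}(z)-f^{(m)}(z')|\le L|z-z'|^{\beta-m}$. The signal belongs to
\[
\FF=\big\{F:\ F(t)=f(t^\T\theta^*),\ f\in\mathbb H(\beta,L),\ \theta^*\in\mathbb S^{d-1}\big\}.
\]

A band is a jointly measurable family of intervals $\hC(t)$, $t\in\cc D$, built from $Y_\eps$ and possibly from independent randomization. Fix $\alpha\in(0,1/2)$. The band is \emph{honest} if $\PP_F\{F(t)\in\hC(t)\}\ge1-\alpha$ for all $F\in\FF$ and $t\in\cc D$. Writing $|\hC(t)|$ for the length, we put, for $1\le r<\infty$,
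\[
\cc W_r^{(\eps)}(\hC,F)=\Big(\EE_F\int|\hC(t)|^r\mu(\mathrm{d}t)\Big)^{1/r},\qquad
\cc W_r^{(\eps)}(\mu)=\inf_{\hC\text{ honest}}\ \sup_{F\in\FF}\cc W_r^{(\eps)}(\hC,F).
\]
Our lower bounds use only this pointwise coverage. Our band covers $F$ at all points simultaneously.

\head{Objectives.}
For the Lebesgue design in the plane, Lepski and Serdyukova \cite{LS13,LS11} proved a local oracle inequality and found the pointwise minimax rate $(\eps\sqrt{\ln(1/\eps)})^{2\beta/(2\beta+1)}$; see also \cite{GL}. By Markov's inequality there are honest intervals of that length. The unknown index therefore costs a logarithm. Random design regression is treated in \cite{GLe,LS14}, and logarithmic lower bounds for multi-index models are given in \cite{S26}.

With the Lebesgue design all directions are about equally informative, so the accuracy of the oracle can be announced without knowing $\theta^*$. With a general design, that accuracy at $t$ depends on the mass of thin slabs through $t$ orthogonal to $\theta^*$. The oracle knows these masses, and the statistician does not know which slab to weigh. Our question is whether the \emph{error bars} of the oracle can still be mimicked.

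Global estimation gives no sign of a difficulty. The class $\FF$ has entropy $O(\delta^{-1/\beta})$ in the uniform norm, so least squares over a net has $L_2(\mu)$ risk $O(\eps^{2\beta/(2\beta+1)})$ for every $\mu$. We show that honest bands may nevertheless have to be wider by a power of $\eps$, and we find the worst power. It is governed by
\[
s_*=\frac{d+1}{2},\qquad r_*=2+\frac{s_*}{\beta}.
\]
The effect of a degenerate design or support on pointwise rates has been studied without an unknown index, for instance in \cite{Ga,BK}. We know of no earlier result on the optimal width for $\FF$ under an arbitrary design.

The closest earlier work is geometric. Cohen, Pohoata and Zakharov \cite{CPZ} proved that at most $h^{-3/2-o(1)}$ points of the square can each have a line through it that stays at distance $h$ from the other points. Pohoata \cite{P}, building on \cite{HPVZ}, showed that this is sharp. Our least favourable design is assembled from his configuration, written in $d$ variables. The upper bound needs more than a count of such points, for three reasons. The true function is not constant. For $\beta>1$ a competing function need not be nearly constant on a slab. Finally, the competitors must be rejected without knowing $F$, which is estimated with an error much larger than $\eps$.

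Section~\ref{sec:oracle} describes the oracle band and our band. Section~\ref{sec:minimax} gives the minimax results. The proofs are in Section~\ref{sec:proofs}, except for one geometric lemma, which is proved in the Appendix. Constants $c,C>0$ may change from line to line and never depend on $\eps$ or $F$. In upper bounds they do not depend on $\mu$.

\section{Oracle approach}\label{sec:oracle}

Both bands are obtained by inverting a family of local tests, a classical device (see \cite{Du}). What matters here is the choice of the sets on which the tests are made.

Choose a net $\Theta\subset\mathbb S^{d-1}$ with at most $C\eps^{-C}$ points and a finite set $\mathbb H_0\subset\mathbb H(\beta,L)$. Put
\[
\cc G_\theta=\{g(\theta^\T\cdot):g\in\mathbb H_0\},\qquad \cc G=\bigcup_{\theta\in\Theta}\cc G_\theta .
\]
We take the nets so fine that each $F\in\FF$ is within $\eps$, uniformly on $\cc D$, of some $F^\circ\in\cc G_{\theta^\circ}$, where $\theta^\circ$ is a point of $\Theta$ nearest to $\theta^*$.

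Let $\cc H_\eps=\{1,\frac12,\frac14,\dots\}\cap[\eps^{1/\beta},1]$ and $b_h=(2^\beta L+2^{m+1})h^\beta$. For $h\in\cc H_\eps$, an \emph{$h$-patch} is a pair $(S,P)$ of the form
\[
S=\{t\in\RR^d:|\nu^\T t-z|\le2h\},\qquad P(t)=\sum_{j=0}^mc_j(\nu^\T t-z)^j,
\]
where $\nu\in\Theta$, $z\in h\ZZ\cap[-\sqrt d,\sqrt d]$ and $c_j\in\eps\ZZ\cap[-L,L]$. There are at most $C\eps^{-C}$ patches. Write $S(t,\nu,h)=\{t'\in\RR^d:|\nu^\T(t'-t)|\le h\}$. Rounding a Taylor polynomial shows that for any $G\in\cc G_\nu$, $t\in\cc D$ and $h\in\cc H_\eps$ there is an $h$-patch with direction $\nu$ such that
\begin{equation}\label{patch}
S\supset S(t,\nu,h),\qquad |G-P|\le b_h\ \text{ on }S .
\end{equation}
Here $S$ can be taken to depend only on $(t,\nu,h)$.

Let $W'$ be an independent copy of $W$. Then $Y_1=Y_\eps+\eps W'$ and $Y_2=Y_\eps-\eps W'$ are independent observations of the form \eqref{model} with noise level $\sqrt2\eps$. We say that $G$ \emph{fits $Y_i$ on $A$} if
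\[
\Big|Y_i(A)-\int_AG\dd\mu\Big|\le\Th\sqrt{\mu(A)},\qquad \Th=\eps+2\eps\sqrt{\ln(2N_\eps/\eps^2)} .
\]
Here $N_\eps\le C\eps^{-C}$ is the number of sets in \eqref{A1} and \eqref{A2} below, counted with repetitions. It is not random, and $\Th^2\le C\eps^2\ln(1/\eps)$.

\head{Oracle band.}
Consider the sets
\begin{equation}\label{A1}
\{t\in S\cap\cc D:\ P(t)-P'(t)>3b_h\},
\end{equation}
where $h\in\cc H_\eps$ and $(S,P)$, $(S,P')$ are $h$-patches with the same slab. For $\theta\in\Theta$ let $\underline F_\theta$ and $\overline F_\theta$ be the pointwise minimum and maximum of the functions in $\cc G_\theta$ that fit $Y_1$ on all these sets. The minimum and maximum of an empty family are taken to be zero. The oracle uses
\[
C^\circ(t)=\big[\underline F_{\theta^\circ}(t)-\eps,\ \overline F_{\theta^\circ}(t)+\eps\big].
\]

\begin{proposition}\label{prop}
There is $C=C(d,\beta,L)$ such that, for every design $\mu$ and every $F\in\FF$, with probability at least $1-\eps^2$ we have $F(t)\in C^\circ(t)$ for all $t\in\cc D$ and
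\[
\mu\{t:|C^\circ(t)|>\delta\}\le C\eps^2\ln(1/\eps)\,\delta^{-2-1/\beta},\qquad\forall\delta>0 .
\]
\end{proposition}

By integration, the $L_r(\mu)$ width of the oracle band is at most $\eps^{\min\{2\beta/(2\beta+1),\,2/r\}}$, up to a logarithmic factor, whatever the design.

\head{Selection rule.}
We compare each candidate with the band of each possible oracle, and test it where it leaves that band. Precisely, for all $\theta\in\Theta$, $h\in\cc H_\eps$ and all $h$-patches $(S,P)$, form the sets
\begin{equation}\label{A2}
\{t\in S\cap\cc D:P(t)>\overline F_\theta(t)+2b_h\},\qquad
\{t\in S\cap\cc D:P(t)<\underline F_\theta(t)-2b_h\}.
\end{equation}
They depend on $Y_1$ only. Let $\widehat{\cc G}$ be the family of all $G\in\cc G$ that fit $Y_2$ on every set \eqref{A2}, and put
\[
\hC(t)=\Big[\min_{G\in\widehat{\cc G}}G(t)-\eps,\ \max_{G\in\widehat{\cc G}}G(t)+\eps\Big].
\]
This rule uses $\mu$, $\beta$ and $L$. It searches over a net, and we make no claim about its computational cost.

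\begin{theorem}\label{th:tail}
For every $s>s_*$ there is $C=C(d,\beta,L,s)$ such that, for every design $\mu$ and every $F\in\FF$, with probability at least $1-\eps^2$ we have $F(t)\in\hC(t)$ for all $t\in\cc D$ and
\[
\mu\{t:|\hC(t)|>\delta\}\le C\eps^2\ln(1/\eps)\,\delta^{-2-s/\beta},\qquad\forall\delta>0 .
\]
\end{theorem}

The only change from Proposition~\ref{prop} is that $s$ replaces $1$. The next section shows that no honest band satisfies such a bound for all designs with $s<s_*$.

\section{Minimax width}\label{sec:minimax}

\head{Arbitrary designs.}

\begin{theorem}\label{th:minimax}
Let $d\ge2$, $\beta,L>0$, $1\le r<\infty$ and $0<\alpha<1/2$ be fixed. As $\eps\to0$,
\[
\sup_\mu\cc W_r^{(\eps)}(\mu)=
\begin{cases}
\eps^{\frac{4\beta}{4\beta+d+1}+o(1)},& r\le r_*;\\[1mm]
\eps^{\frac2r+o(1)},& r\ge r_* .
\end{cases}
\]
The upper bound is attained by the band of Section~\ref{sec:oracle}. There is an absolutely continuous design $\mu_*$, depending only on $d$, for which the lower bound holds for $\cc W_r^{(\eps)}(\hC,0)$, uniformly over honest bands $\hC$.
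\end{theorem}

The first exponent equals $2\beta/(2\beta+s_*)$. It is the usual nonparametric exponent in a dimension halfway between $1$ and $d$. The loss against the oracle is polynomial for every $r<r_*$. For example, let $d=3$, $\beta=1$, $r=2$ and $\mu=\mu_*$. The function can be estimated at the rate $\eps^{2/3}$, and the oracle band has at most that width up to a logarithm. Every honest band has width at least $\eps^{1/2+o(1)}$ at $F=0$. The smoothness is known here, so the gap comes from the index alone.

\head{Designs with a bounded density.}
The density of $\mu_*$ is unbounded. Bounding the density does not restore the rate of the oracle.

\begin{theorem}\label{th:uniform}
For all $d\ge2$ and $\beta>0$ there are $\eta>0$ and a Borel set $B\subset\cc D$ of positive Lebesgue measure with the following property. Let $\mu$ be the uniform distribution on $B$, and fix $L>0$ and $0<\alpha<1/2$. For all small enough $\eps$, every honest band satisfies
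\[
\cc W_r^{(\eps)}(\hC,0)\ge\eps^{\frac{2\beta}{2\beta+1}-\eta},\qquad\forall r\ge1 .
\]
\end{theorem}

Both lower bounds also concern the pointwise risk of \cite{LS13}. Put
\[
\cc R^{(\eps)}(t)=\inf_{\widetilde F}\sup_{F\in\FF}\EE_F|\widetilde F(t)-F(t)| .
\]
The proofs give the same lower bounds for $\|\cc R^{(\eps)}\|_{L_r(\mu)}$. So, on average over these designs, the logarithmic price found in \cite{LS13} becomes a power of $\eps$. We do not prove a matching upper bound for $\cc R^{(\eps)}$. There the worst $F$ may change with $t$, while in Theorem~\ref{th:tail} it is fixed. The exact exponent over designs with a bounded density also remains open.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary results}

Put $n=d-1$. We use the phase space of \cite{CPZ}. A \emph{flag} $\omega=(x,y,\xi)\in\RR^n\times\RR\times\RR^n$ represents the point $(x,y)$ together with the graph of $\ell_\omega(z)=y+\xi^\T(z-x)$. Let $D(\omega,\omega')=y'-\ell_\omega(x')$. Then
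\begin{equation}\label{cocycle}
D(\omega,\omega')=D(\omega_0,\omega')-D(\omega_0,\omega)-(\xi-\xi_0)^\T(x'-x).
\end{equation}
For $u,w>0$ the \emph{box}
\[
R=R(\omega_0,u,w)=\{\omega:\ |x-x_0|\le u,\ |\xi-\xi_0|\le w,\ |D(\omega_0,\omega)|\le uw\}
\]
has \emph{thickness} $\thk(R)=uw$. By \eqref{cocycle}, $|D|\le4\thk(R)$ on $R\times R$. The map
\[
T_R\,\omega=\Big(\frac{x-x_0}{u},\ \frac{D(\omega_0,\omega)}{uw},\ \frac{\xi-\xi_0}{w}\Big)
\]
sends $R$ onto $R_0=R(0,1,1)$. It sends boxes to boxes, and it divides $D$ and all thicknesses by $\thk(R)$.

\begin{lemma}\label{lem:geo}
Let $s>s_*$ and $0<\vartheta\le1$. There is $c=c(d,s,\vartheta)>0$ with the following property. Let $0<h\le1$, let $J\subset[-1,1]$ be an interval of length $\vartheta$, and let $\omega_1,\dots,\omega_N\in[-1,1]^{2n+1}$ satisfy $D(\omega_i,\omega_j)\notin hJ$ for all $i\ne j$. Then there is a set of at least $ch^sN$ indices on which $|D(\omega_i,\omega_j)|\le h$ for all $i,j$.
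\end{lemma}

For $d=2$ and $J$ centred at zero this is essentially \cite[Theorem 1.1]{CPZ}. We need all $d$, and also intervals $J$ that miss the origin, so a full proof is given in the Appendix.

The next lemma bounds the set of points at which a given function can be changed without much change elsewhere. It is a bound of the type known as a disagreement coefficient, cf.\ \cite{FRSX}. The function $\Phi$ need not have any structure. Put $K=\binom{m+d}{d}+4$.

\begin{lemma}\label{lem:star}
Let $s>s_*$, $0<h\le1$, $b,\varkappa>0$ and $M\ge2$. Let $B\subset\cc D$ and $\Phi:\cc D\to[-Mb,Mb]$ be Borel. To each $t\in B$ assign a unit vector $\nu_t$ and a function $P_t=p_t(\nu_t^\T\cdot)$, where $p_t$ is a polynomial of degree at most $m$. Suppose that the assignment is Borel and finitely valued, that $|P_t|\le Mb$ on $S(t,\nu_t,h)$, and that
\[
|P_t(t)-\Phi(t)|\ge Kb,\qquad
\mu\{t'\in B\cap S(t,\nu_t,h):|P_t(t')-\Phi(t')|>b\}\le\varkappa .
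\]
Then $\mu(B)\le C(d,m,s)\,\varkappa h^{-s}\ln M$. If $\nu_t$ does not depend on $t$, then $\mu(B)\le C(d,m)\,\varkappa h^{-1}$.
\end{lemma}

\begin{proof}
$1^0$. Assume $\mu(B)>0$ and draw $N_0=\lceil\mu(B)/(2\varkappa)\rceil$ independent points from $\mu(\cdot\,|B)$. Write $\nu_i,p_i,P_i$ for the objects assigned to $t_i$, and $S_i=S(t_i,\nu_i,h)$. The expected number of ordered pairs that violate
\begin{equation}\label{star}
i\ne j,\quad t_j\in S_i\quad\Longrightarrow\quad|P_i(t_j)-\Phi(t_j)|\le b
\end{equation}
is at most $N_0(N_0-1)\varkappa/\mu(B)\le N_0/2$. Take a sample with at most this many violations and delete one point from each violating pair. We are left with $N\ge\mu(B)/(4\varkappa)$ points satisfying \eqref{star}. It remains to bound $N$.

$2^0$. There is no set of $K$ indices on which $t_j\in S_i$ for all $i,j$. Otherwise the $K\times K$ matrix $(P_i(t_j)-\Phi(t_j))$ would be strictly diagonally dominant, hence invertible. But its rows are evaluations of functions in the span of $\Phi$ and the polynomials of degree at most $m$ on $\RR^d$, and this span has dimension less than $K$.

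If all $\nu_i$ equal $\nu$, cut the range of $\nu^\T t$ into $C/h$ intervals of length at most $h$. Each contains fewer than $K$ of the values $\nu^\T t_i$, which proves the last assertion.

$3^0$. In general, keep at least $N/d$ indices for which the same coordinate of $\nu_i$, say the last, has the largest modulus. Write $t_i=(x_i,y_i)$ and $\nu_i=\nu_{i,d}\,(-\xi_i,1)$. The flags $\omega_i=(x_i,y_i,\xi_i)$ lie in $[-1,1]^{2n+1}$. With $D_{ij}=D(\omega_i,\omega_j)$ we have $\nu_i^\T(t_j-t_i)=\nu_{i,d}D_{ij}$. Hence $|D_{ij}|\le h$ implies $t_j\in S_i$, and
\[
P_i(t_j)-\Phi(t_i)=q_i(D_{ij}/h),\qquad q_i(z)=p_i(\nu_i^\T t_i+\nu_{i,d}hz)-\Phi(t_i).
\]
The number $\Delta_i=\max_{[-1,1]}|q_i|$ lies in $[Kb,2Mb]$. Cut $[-1,1]$ into $4m^2+2$ equal intervals. By Markov's inequality for polynomials, $|q_i'|\le m^2\Delta_i$ on $[-1,1]$. So $|q_i|\ge\Delta_i/2$ on one of these intervals.

By the pigeonhole principle there are $\Delta\ge Kb$, one such interval $J$, and at least $cN/\ln M$ indices for which
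\[
\Delta/2\le|q_i|\le2\Delta\ \text{ on }J,\qquad
\operatorname{dist}\big(\Phi(t_j)-\Phi(t_i),\,4\Delta\ZZ\big)\le\Delta/4 .
\]
Suppose that $D_{ij}\in hJ$ for two distinct indices among them. Then $q_i(D_{ij}/h)$ is at distance at least $\Delta/2$ from $4\Delta\ZZ$. Therefore $|P_i(t_j)-\Phi(t_j)|\ge\Delta/4>b$, contrary to \eqref{star}. So Lemma~\ref{lem:geo} applies, and together with $2^0$ it gives $ch^sN/\ln M<K$.
\end{proof}

\subsection{Upper bounds}

Let $\cc E$ be the event that $F^\circ$ fits $Y_1$ on all the sets \eqref{A1} and fits $Y_2$ on all the sets \eqref{A2}. We have $|\int_A(F-F^\circ)\dd\mu|\le\eps\sqrt{\mu(A)}$. The Gaussian tail bound, applied conditionally on $Y_1$ for the sets \eqref{A2}, gives $\PP_F(\cc E)\ge1-\eps^2$.

From now on we work on $\cc E$ and write $\underline F=\underline F_{\theta^\circ}$, $\overline F=\overline F_{\theta^\circ}$. Then $\underline F\le F^\circ\le\overline F$ and $F^\circ\in\widehat{\cc G}$, so both bands cover $F$ everywhere. If $G$ and $F^\circ$ both fit $Y_i$ on $A$, then
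\begin{equation}\label{light}
G-F^\circ\ge b_h\text{ on }A\quad\text{or}\quad F^\circ-G\ge b_h\text{ on }A
\qquad\Longrightarrow\qquad\mu(A)\le4\,\Th^2b_h^{-2}.
\end{equation}
Fix $h\in\cc H_\eps$. We apply Lemma~\ref{lem:star} twice, with $\Phi=F^\circ$, $\varkappa=8\,\Th^2b_h^{-2}$ and $M=2h^{-\beta}$. All choices are made from finite lists, so they can be made measurably.

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $B_1=\{t\in\cc D:\overline F(t)-\underline F(t)>10Kb_h\}$. For $t\in B_1$, some $G\in\cc G_{\theta^\circ}$ fits $Y_1$ on all the sets \eqref{A1} and has $|G(t)-F^\circ(t)|>5Kb_h$. Let $(S,P)$ and $(S,P')$ be the patches \eqref{patch} for $G$ and $F^\circ$. Then $|P(t)-F^\circ(t)|\ge4Kb_h$. By \eqref{light}, the part of $S$ where $|P-P'|>3b_h$ has mass at most $\varkappa$. On the rest of $S$ we have $|P-F^\circ|\le4b_h$. The last assertion of Lemma~\ref{lem:star}, with $b=4b_h$, gives
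\begin{equation}\label{B1}
\mu(B_1)\le C\,\Th^2h^{-2\beta-1}.
\end{equation}
Since $2\eps\le b_h$, this also bounds $\mu\{|C^\circ|>11Kb_h\}$.

Given $\delta$, take the largest $h\in\cc H_\eps$ with $11Kb_h\le\delta$. If there is none, then $\delta\le C\eps$ and the claimed bound exceeds $1$ for a suitable constant. If $h=1$, the set $\{|C^\circ|>\delta\}$ is empty, because $|C^\circ|\le2L+2$. Otherwise $h^\beta\ge c\delta$, and \eqref{B1} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tail}]
Let $B_2=\{t\in\cc D\setminus B_1:|\hC(t)|>25K^2b_h\}$. For $t\in B_2$ there is $G\in\widehat{\cc G}$ with $|G(t)-F^\circ(t)|>12K^2b_h$. Its patch $(S,P)$ from \eqref{patch} satisfies $|P(t)-F^\circ(t)|\ge11K^2b_h$.

Consider the two sets \eqref{A2} for this patch and $\theta=\theta^\circ$. On the first, $G>\overline F+b_h\ge F^\circ+b_h$. On the second, $G<F^\circ-b_h$. By \eqref{light} their union has mass at most $\varkappa$. At the other points of $S\cap B_2$,
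\[
|P-F^\circ|\le\overline F-\underline F+2b_h\le11Kb_h .
\]
Apply Lemma~\ref{lem:star} with $b=11Kb_h$ and with an exponent strictly between $s_*$ and $s$, so as to absorb $\ln M$. This gives $\mu(B_2)\le C\,\Th^2h^{-2\beta-s}$. Adding \eqref{B1},
\[
\mu\{|\hC|>25K^2b_h\}\le C\,\Th^2h^{-2\beta-s},\qquad\forall h\in\cc H_\eps .
\]
We pass from $h$ to $\delta$ as in the preceding proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:minimax}]
The band is honest once $\eps^2\le\alpha$, and always $|\hC|\le2L+2$. With $r_s=2+s/\beta$, Theorem~\ref{th:tail} gives
\begin{align*}
\EE_F\int|\hC|^r\dd\mu
&\le C\eps^2+\int_0^{2L+2}r\delta^{r-1}\min\{1,C\eps^2\ln(1/\eps)\delta^{-r_s}\}\dd\delta\\
&\le C\ln^2(1/\eps)\,\big(\eps^{2r/r_s}+\eps^2\big).
\end{align*}
The band does not depend on $s$, and we let $s\downarrow s_*$.
\end{proof}

\subsection{Lower bounds}

Let $0<h\le1$. A Borel set $E\subset\cc D$ is \emph{$h$-isolated} for $\mu$ if there is an affine function $\Lambda$ with $1\le|\nabla\Lambda|\le3$ such that $|\Lambda|\le h$ on $E$ and $|\Lambda|\ge2h$ $\mu$-almost everywhere outside $E$. The next lemma is the usual two-point argument, cf.\ \cite{Low}.

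\begin{lemma}\label{lem:two}
There is $c=c(\beta,L,\alpha)>0$ such that, if $E$ is $h$-isolated and $h^{2\beta}\mu(E)\le\eps^2$, then $\EE_0|\hC(t)|\ge ch^\beta$ and $\cc R^{(\eps)}(t)\ge ch^\beta$ for all $t\in E$ and all honest bands.
\end{lemma}

\begin{proof}
Let $g:\RR\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For a small enough $c_0=c_0(\beta,L,\alpha)\le1/2-\alpha$, the function $G=c_0h^\beta g(\Lambda/h)$ belongs to $\FF$. Since $\|G\|_{L_2(\mu)}\le c_0\eps$, the total variation distance between $\PP_G$ and $\PP_0$ is at most $c_0$. Under $\PP_0$, the interval $\hC(t)$ therefore contains both $0$ and $G(t)=c_0h^\beta$ with probability at least $1-2\alpha-c_0\ge1/2-\alpha$. The same two hypotheses give the bound on $\cc R^{(\eps)}(t)$.
\end{proof}

Let $U=\{(x,y)\in\RR^n\times\RR:|x|\le1,\ |y|\le1\}$ and $0<h\le1$. An \emph{$h$-system} is a finite family of Borel sets $E\subset U$ of positive volume, called pieces, with the following property. Each piece has a flag $\omega\in R_0$ such that $|y-\ell_\omega(x)|\le h$ on that piece and $|y-\ell_\omega(x)|\ge2h$ on the other pieces. Countably many systems fit into one design.

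\begin{lemma}\label{lem:glue}
Let $h_\iota$-systems be given for $\iota$ in a countable set, and let $u_\iota>0$ satisfy $\sum u_\iota\le1/20$. There are affine maps $M_\iota$, with Jacobians $u_\iota^{d+1}$ and disjoint images $M_\iota U\subset\cc D$, such that the image of each piece of system $\iota$ is $u_\iota^2h_\iota$-isolated for every design carried by the images of all the pieces.
\end{lemma}

\begin{proof}
Choose collinear points $x_\iota$ with $|x_\iota|\le1/2$ and $|x_\iota-x_{\iota'}|\ge5(u_\iota+u_{\iota'})$ for $\iota\ne\iota'$. Let $R_\iota=R((x_\iota,|x_\iota|^2,2x_\iota),u_\iota,u_\iota)$. The map $T_{R_\iota}^{-1}$ multiplies $D$ by $u_\iota^2$ and acts on points by
\[
M_\iota(x,y)=\big(x_\iota+u_\iota x,\ |x_\iota|^2+2u_\iota x_\iota^\T x+u_\iota^2y\big).
\]
This gives the required separation within each system. For $\omega\in R_\iota$ we have $|\xi|\le2$, $|\xi-2x|\le3u_\iota$ and $\big|y-|x|^2\big|\le2u_\iota^2$. If $\omega'\in R_{\iota'}$ with $\iota'\ne\iota$, then $X=x'-x$ satisfies $|X|\ge4(u_\iota+u_{\iota'})$. Hence
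\[
D(\omega,\omega')=|X|^2-(\xi-2x)^\T X+(y'-|x'|^2)-(y-|x|^2)\ge2(u_\iota+u_{\iota'})^2\ge2u_\iota^2h_\iota .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:minimax}]
$1^0$. We use the trace-zero construction of \cite{P}. For each $k\ge2$ fix a totally real number field of degree $k$ inside $\RR$, for instance a subfield of $\mathbb Q(\cos(2\pi/p))$ with a prime $p\equiv1\pmod{2k}$. Let $\cc O(H)$ be the set of its integers all of whose conjugates have modulus at most $H$. The integers form a lattice of rank $k$, and those of trace zero form a lattice of rank $k-1$. So, for $H=2^j$ and $j\ge1$, the number $N_{k,j}$ of pairs
\[
(z,a)\in\cc O(H)^n\times\cc O(H^2),\qquad\operatorname{Tr}a=0,
\]
is at least $c_kH^{(d+1)k-2}$.

For two distinct pairs put $\zeta=|z'-z|^2+a'-a$. If $z\ne z'$, then $\operatorname{Tr}\zeta>0$. If $z=z'$, then $\zeta=a'-a\ne0$. Thus $\zeta$ is a nonzero algebraic integer. Its conjugates are at most $(4n+2)H^2$ in modulus and its norm is a nonzero integer, so $|\zeta|\ge((4n+2)H^2)^{1-k}$.

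To $(z,a)$ attach the flag
\[
x=\frac{z}{2\sqrt nH},\qquad y=\frac{|z|^2+a}{4nH^2},\qquad\xi=2x .
\]
Then $|x|,|y|\le1/2$ and $D=\zeta/(4nH^2)$. Hence $|D|\ge4h_{k,j}$ for distinct pairs, where $h_{k,j}=c'_k4^{-kj}\le1$. The balls of radius $h_{k,j}/2$ about the points $(x,y)$ form an $h_{k,j}$-system, and
\[
N_{k,j}\ge c''_k\,h_{k,j}^{-s_k},\qquad s_k=s_*-1/k .
\]
For $k=1$ and each $j\ge1$ we use the $1$-system whose only piece is $U$.

$2^0$. Apply Lemma~\ref{lem:glue} with $u_{k,j}=(kj)^{-2}/60$. Give system $(k,j)$ the mass $c_0(kj)^{-2}$ if $k\ge2$ and $c_02^{-j}$ if $k=1$, where $c_0\le1$ normalizes the total. Divide this mass equally among the images of its pieces, and spread it uniformly on each. This defines $\mu_*$.

Fix $k\ge2$ and take the least $j$ with $h_{k,j}^{2\beta}/N_{k,j}\le\eps^2$. For small $\eps$, minimality gives $h_{k,j}\ge c\,\eps^{2/(2\beta+s_k)}$ and $j\le C\ln(1/\eps)$. Lemma~\ref{lem:two} applies to all pieces of this system. By Jensen's inequality,
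\[
\cc W_r^{(\eps)}(\hC,0)\ge c\,(kj)^{-2/r}(u_{k,j}^2h_{k,j})^\beta\ge c\,\eps^{2\beta/(2\beta+s_k)}\ln^{-C}(1/\eps),
\]
with constants depending on $k$. Next take $k=1$ and the least $j$ with $2^{-j}\le\eps^2$. The same lemma gives $\cc W_r^{(\eps)}(\hC,0)\ge c\,\eps^{2/r}\ln^{-C}(1/\eps)$. Since $s_k\to s_*$, the two bounds prove the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
It suffices to construct $B$ for $d=2$ and multiply it by $[-1,1]^{d-2}$. We start from a Kakeya family of lines defined by binary digits, as in \cite{Ke}. We then iterate it in a self-affine way, an idea used for point--line pairs in \cite{LZ}.

$1^0$. Fix an integer $q\ge2$ with $(4q)^{\beta/(2\beta+1)}\ge1280$. Let $k$ be a large integer depending on $q$, and put $\rho=2^{-k}/(80q)$. We assume $64q^2\rho\le1$. For $0\le i<q$ let $I_i=[i/q,\ i/q+1/(4q)]$, and let $\cc L_i$ be the family of the $q2^k=1/(80\rho)$ affine functions
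\[
\ell(x)=\frac1{10q}\Big(2e_0+\sum_{j=1}^ke_j2^{-j}c_{i,j}(x)\Big),\qquad
c_{i,j}(x)=1+2q\Big(1-\frac{2j}k\Big)\Big(x-\frac iq\Big),
\]
where $e_0\in\{0,\dots,q-1\}$ and $e_1,\dots,e_k\in\{0,1\}$. Their slopes are at most $1/5$ in modulus, and $|\ell|\le2/5$ on $[0,1]$.

For $x\in I_i$ the numbers $c_{i,j}(x)$ lie in $[1/2,3/2]$ and do not increase with $j$. Looking at the first differing digit, we see that distinct members of $\cc L_i$ differ on $I_i$ by at least $2^{-k-1}/(10q)=4\rho$.

Now let $x\in I_{i'}$ with $i'\ne i$, so that $3/(4q)\le|x-i/q|\le1$. The affine function $j\mapsto c_{i,j}(x)$ has slope at most $4q/k$ in modulus and vanishes at a point of $[k/6,5k/6]$. Let $j_0$ be that point rounded up. Fixing $e_0,\dots,e_{j_0}$ shows that the values $\ell(x)$, $\ell\in\cc L_i$, lie in $q2^{j_0}$ intervals of length $2^{1-j_0}/k$.

Call $\ell'\in\cc L_{i'}$ \emph{free} at $x\in I_{i'}$ if $|\ell'(x)-\ell(x)|\ge8q\rho$ for all $\ell\in\cc L_i$ and all $i\ne i'$. The values $\ell'(x)$ are $4\rho$-separated, so at most
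\[
\frac{q^2}{2k\rho}+10q^3\,2^{5k/6}
\]
members of $\cc L_{i'}$ are not free at $x$. We take $k$ so large that this is at most half of $\#\cc L_{i'}$.

$2^0$. Let $N\ge1$. For a word $v=((i_1,\ell_1),\dots,(i_N,\ell_N))$ with $\ell_l\in\cc L_{i_l}$, and for $x\in\RR$, put
\[
x_1=x,\qquad x_{l+1}=4q(x_l-i_l/q),\qquad\Lambda_v(x)=\sum_{l=1}^N\rho^{l-1}\ell_l(x_l).
\]
The function $\Lambda_v$ is affine, with slope at most $1$ in modulus. Let $E_v$ be the set of all $(x,y)$ such that $|y-\Lambda_v(x)|\le\rho^N$ and, for each $l\le N$, $x_l\in I_{i_l}$ and $\ell_l$ is free at $x_l$. On this set $|\Lambda_v(x)|\le1/2$, so $E_v\subset U$.

Let $(x,y)\in E_{v'}$, and let $l$ be the first place where $v$ and $v'$ differ. The number $x_l\in[0,1]$ is the same for both words. Their $l$th terms differ by at least $4\rho^l$ if $i_l=i'_l$, and by at least $8q\rho^l$ otherwise. The sum of the first $l$ terms of $\Lambda_{v'}(x)$ is within $\rho^l$ of $y$.

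For the word $v$ we have $|x_{l+p}|\le(4q)^p$. So its term $l+1$ has modulus at most $4q\rho^l$, and at most $\rho^l/2$ if $i_l=i'_l$. Its later terms contribute at most $\sum_{p\ge2}\rho^{l+p-1}(4q)^p\le\rho^l/2$. In both cases
\[
|y-\Lambda_v(x)|\ge2\rho^l\ge2\rho^N .
\]
Hence the sets $E_v$ of positive area form a $\rho^N$-system.

Each piece has area at most $2\rho^N(4q)^{-N}$. The abscissae that satisfy $x_l\in I_{i_l}$ for all $l\le N$, for some $(i_1,\dots,i_N)$, form a set of measure $4^{-N}$. Each of them admits at least $(160\rho)^{-N}$ choices of free functions. So the pieces have total area at least $640^{-N}$.

$3^0$. Apply Lemma~\ref{lem:glue} to these systems with $u_N=N^{-2}/40$, and let $B$ be the union of the images of all pieces. Under the uniform distribution on $B$, each piece of system $N$ has mass at most $C_0\rho^N(4q)^{-N}$, and the whole system has mass at least $cN^{-6}640^{-N}$.

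Take the least $N$ with $C_0\rho^{(2\beta+1)N}(4q)^{-N}\le\eps^2$. Then $N\asymp\ln(1/\eps)$, and by minimality
\[
\rho^{\beta N}\ge c\,\eps^{2\beta/(2\beta+1)}(4q)^{N\beta/(2\beta+1)}\ge c\,\eps^{2\beta/(2\beta+1)}1280^N .
\]
Lemma~\ref{lem:two} now gives
\[
\cc W_r^{(\eps)}(\hC,0)\ge\cc W_1^{(\eps)}(\hC,0)\ge cN^{-6-4\beta}\,2^N\eps^{2\beta/(2\beta+1)} .
\]
Finally, $2^N\ge\eps^{-2\eta}$ for some $\eta=\eta(\beta)>0$ and all small $\eps$.
\end{proof}

\section*{Appendix: proof of Lemma~\ref{lem:geo}}

As in \cite{CPZ}, we pass to the densest box and control the high frequencies there. Their analysis of branching functions is replaced by the positivity argument of Lemma~\ref{lem:pos}. We write $\widehat\phi(\zeta)=\int e^{-i\zeta^\T z}\phi(z)\dd z$. For a finite measure $\Pi$ on flags, put
\[
\chi_\Pi(\lambda)=\iint e^{i\lambda D(\omega,\omega')}\,\Pi(\mathrm d\omega)\Pi(\mathrm d\omega').
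\]
The first lemma is a form of the high--low inequality \cite[Theorem 1.7]{CPZ}. Its proof follows the double large sieve \cite{BI}.

\begin{lemma}\label{lem:hl}
Let $\Pi$ be a finite measure on $R_0$ and let $\Lambda\ge1$. If $\Pi(R)\le M$ for all boxes of thickness $1/\Lambda$, then
\[
\int_{\Lambda\le|\lambda|\le2\Lambda}|\chi_\Pi(\lambda)|\dd\lambda\le C(d)\,\Lambda^{s_*}M\,\Pi(R_0).
\]
\end{lemma}

\begin{proof}
By conjugation it suffices to treat $\lambda>0$. Let $\phi$ be a smooth even probability density supported in the unit ball of $\RR^n$. Then $\widehat\phi\ge1/2$ on that ball. Let $\sigma_1$ be the image of $\widehat\phi(x)^{-1}\Pi(\mathrm d\omega)$ under $\omega\mapsto(x,y)$. Let $\sigma_2$ be the image of $\Pi$ under $\omega\mapsto(\xi,\ell_\omega(0))$.

In $R_0$, the preimage of a ball of radius $1/(2\Lambda)$ under either map lies in a box of thickness $1/\Lambda$. For the centre $(z_0,y_0)$ these boxes are $R((z_0,y_0,0),1/\Lambda,1)$ and $R((0,y_0,z_0),1,1/\Lambda)$. Hence, for $j=1,2$,
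\begin{equation}\label{energy}
\int_{\RR^d}\frac{|\widehat\sigma_j(\zeta)|^2\dd\zeta}{(1+|\zeta|^2/\Lambda^2)^{(d+1)/2}}
=c_d\Lambda^d\iint e^{-\Lambda|z-z'|}\sigma_j(\mathrm dz)\sigma_j(\mathrm dz')\le C\Lambda^dM\,\Pi(R_0).
\end{equation}
Since $D(\omega,\omega')=y'-\xi^\T x'-\ell_\omega(0)$, we have for $\lambda\ge1$
\[
\chi_\Pi(\lambda)=\int_{|b|\le2}\widehat\sigma_1(\lambda b,-\lambda)\,g_\lambda(b)\dd b,\qquad
g_\lambda(b)=\int\lambda^n\phi(\lambda(b-\xi))e^{-i\lambda\ell_\omega(0)}\,\Pi(\mathrm d\omega).
\]
Consider the squared $L_2$ norms of the two factors over $|b|\le2$, $\Lambda\le\lambda\le2\Lambda$. By \eqref{energy}, the first is at most $C\Lambda^{d-n}M\Pi(R_0)$. As $\widehat g_\lambda(\eta)=\widehat\phi(\eta/\lambda)\widehat\sigma_2(\eta,\lambda)$, Plancherel's identity and \eqref{energy} bound the second by $C\Lambda^dM\Pi(R_0)$. The Cauchy--Schwarz inequality concludes the proof, because $d-n/2=s_*$.
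\end{proof}

For a pair of flags write $X=x'-x$, $\Xi=\xi'-\xi$ and $V=(|X||\Xi|)^{-n/2}$. Let $\varphi_\tau(z)=\tau^{-1}(1-|z|/\tau)_+$. For $d\le5$ the next lemma is closely related to the operator inequality of Chen and Siedentop \cite{CS}.

\begin{lemma}\label{lem:pos}
If $\Pi$ is a probability measure on $R_0$ and $\iint V\dd\Pi\dd\Pi<\infty$, then
\[
\liminf_{\tau\to0}\iint\varphi_\tau(D)\,V\dd\Pi\dd\Pi>0 .
\]
\end{lemma}

\begin{proof}
Put $\gamma=\min(2,n/2)$, $a=n/2-\gamma$ and $\psi_\gamma(z)=|z|^\gamma e^{-z^2}$.

$1^0$. Let $\varsigma>0$, $D_0,D_1\in\RR$ and $D_v=(1-v)D_0+vD_1$. We claim that
\begin{equation}\label{key}
\begin{split}
k_\gamma(\lambda,\varsigma)&:=\int_0^1\psi_\gamma\big(\varsigma\lambda\sqrt{v(1-v)}\big)\,e^{i\lambda D_v}\frac{\mathrm dv}{v(1-v)}\\
&\phantom{:}=\Gamma(\gamma/2)\big(e^{i\lambda D_0}+e^{i\lambda D_1}-2\,\EE e^{i\lambda Z}\big),
\end{split}
\end{equation}
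where $Z$ is an unbounded random variable whose law depends measurably on $(\varsigma,D_0,D_1)$ and does not depend on $\lambda$.

First take $\gamma=2$. By symmetry and conjugation we may assume $D_1\ge D_0$ and $\lambda>0$. The integrand is $\varsigma^2\lambda^2\exp\{-\varsigma^2\lambda^2v(1-v)+i\lambda D_v\}$. It is entire in $v$, and it decays as $\operatorname{Im}v\to+\infty$ in the strip $0\le\operatorname{Re}v\le1$. Moving the contour to the rays $v=iz/\lambda$ and $v=1+iz/\lambda$, $z\ge0$, gives
\[
k_2(\lambda,\varsigma)=i\varsigma^2\lambda\int_0^\infty\big(e^{i\lambda(D_0-\varsigma^2z)}-e^{i\lambda(D_1+\varsigma^2z)}\big)\,e^{-\varsigma^2z^2-(D_1-D_0)z}\dd z .
\]
The last factor is $\PP\{Z_0>z\}$ for an unbounded positive variable $Z_0$. Integration by parts gives \eqref{key}, with $Z$ equal to $D_0-\varsigma^2Z_0$ or $D_1+\varsigma^2Z_0$, each with probability $1/2$.

For $\gamma<2$, formula \eqref{key} follows by mixing over $\varsigma$. Indeed,
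\[
\psi_\gamma(z)=\int_0^\infty\psi_2\big(z\sqrt{1+\varrho}\big)\,\frac{\varrho^{-\gamma/2}\dd\varrho}{\Gamma(1-\gamma/2)(1+\varrho)},
\]
and the mixing measure has total mass $\Gamma(\gamma/2)$.

$2^0$. Let $|z\wedge z'|^2=|z|^2|z'|^2-(z^\T z')^2$. When $a=0$ we read $|z\wedge z'|^{-a}$ as $1$. For a unit vector $\mathbf e\in\RR^n$ put
\[
H_{\mathbf e}(\eta)=\int_{\RR^n}e^{-|z|^2+i\eta^\T z}\,|z\wedge\mathbf e|^{-a}\dd z .
\]
For $a=0$ this is a Gaussian. For $a>0$ we have $n\ge5$ and $n-1-a=n/2+1$. In that case $H_{\mathbf e}$ is a Gaussian in the direction $\mathbf e$, multiplied by the convolution in $\mathbf e^\perp$ of a Gaussian with $c|\cdot|^{-n/2-1}$. In both cases $H_{\mathbf e}$ is even and $0<H_{\mathbf e}(\eta)\le C(1+|\eta|)^{-n/2-1}$.

By assumption $X\ne0$ and $\Xi\ne0$ almost everywhere. With $\mathbf e=X/|X|$ we obtain
\begin{equation}\label{V0}
0<V_0:=|X|^{-n/2}\int_0^\infty p^{-n/4}H_{\mathbf e}(\Xi/\sqrt p)\,\frac{\mathrm dp}p\le CV .
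\end{equation}

$3^0$. For $\lambda\ne0$ and $p_1,p_2>0$ define
\begin{gather*}
\cc N=\int_{\RR^n}e^{-p_1|z-x|^2-p_2|z-x'|^2}\,|(z-x)\wedge(z-x')|^{-a}\,e^{i\lambda(\ell_{\omega'}(z)-\ell_\omega(z))}\dd z,\\
Q(\lambda)=|\lambda|^{n/2}\iint\Big(\int_0^\infty\!\!\int_0^\infty\cc N\,(p_1p_2)^{\gamma/2-1}\dd p_1\dd p_2\Big)\dd\Pi\dd\Pi .
\end{gather*}
Take $D_0=-D(\omega',\omega)$ and $D_1=D(\omega,\omega')$. Substitute $p_1=\lambda^2p(1-v)$, $p_2=\lambda^2pv$ and $z=x+vX+\zeta$. Then
\begin{gather*}
p_1|z-x|^2+p_2|z-x'|^2=\lambda^2p\big(|\zeta|^2+v(1-v)|X|^2\big),\\
|(z-x)\wedge(z-x')|=|X||\zeta\wedge\mathbf e|,\qquad
\ell_{\omega'}(z)-\ell_\omega(z)=D_v+\Xi^\T\zeta .
\end{gather*}
Therefore $\cc N=|X|^{-a}(\lambda^2p)^{-(n-a)/2}H_{\mathbf e}(\Xi/\sqrt p)\exp\{-\lambda^2pv(1-v)|X|^2+i\lambda D_v\}$, and
\begin{equation}\label{Q}
Q(\lambda)=\iint|X|^{-n/2}\int_0^\infty p^{-n/4}H_{\mathbf e}(\Xi/\sqrt p)\,k_\gamma(\lambda,\sqrt p\,|X|)\,\frac{\mathrm dp}p\dd\Pi\dd\Pi .
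\end{equation}
Replacing $\cc N$ by $|\cc N|$ amounts to putting $D_0=D_1=0$. So \eqref{key} and \eqref{V0} show that the integral defining $Q$ converges absolutely.

We claim that $Q(\lambda)\ge0$. Restrict $p_1,p_2$ to $[\delta,1/\delta]$. Since $\iint|X|^{-a}\dd\Pi\dd\Pi<\infty$, the integration in $z$ may then be done last. The binomial series gives
\[
|z\wedge z'|^{-a}=\sum_{j\ge0}c_j\,(z^\T z')^{2j}(|z||z'|)^{-a-2j},\qquad c_j\ge0 .
\]
Its terms are nonnegative, so we may integrate term by term. Each term is a positive semidefinite kernel, so for almost every $z$ its integral over $(p_1,\omega)$ and $(p_2,\omega')$ is nonnegative. Letting $\delta\to0$ proves the claim.

$4^0$. By \eqref{key} and \eqref{Q}, $Q(\lambda)=\int e^{i\lambda z}(\sigma^+-\sigma^-)(\mathrm dz)$ for two finite positive measures on $\RR$. The measure $\sigma^+$ is $\Gamma(\gamma/2)$ times the sum of the images of $V_0\,\Pi\otimes\Pi$ under $D_0$ and $D_1$, so it has compact support. The measure $\sigma^-$ is a nonzero mixture of laws of $Z$, so it has unbounded support. Thus $\sigma^+\ne\sigma^-$, and the continuous nonnegative function $Q$ is not identically zero. Since $V$ is symmetric in $(\omega,\omega')$,
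\[
\frac1{2\pi}\int Q\,\widehat\varphi_\tau\dd\lambda\le\int\varphi_\tau\dd\sigma^+\le C\iint\varphi_\tau(D)\,V\dd\Pi\dd\Pi .
\]
Finally $\widehat\varphi_\tau\ge0$ and $\widehat\varphi_\tau\to1$, so Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
$1^0$. Let $N(R)$ be the number of indices $i$ with $\omega_i\in R$. Among the boxes of thickness at least $h$, choose $R$ for which $N(R)\thk(R)^{-s}$ is at least half of the supremum. All the flags lie in $R(0,\sqrt n,\sqrt n)$, so $N(R)\ge n^{-s}h^sN/2$.

Put $\tau=h/\thk(R)$. It suffices to prove that $\tau\ge\tau_0(d,s,\vartheta)>0$. Indeed, by compactness $R_0$ is covered by $C(d,\tau_0)$ boxes of thickness $\tau_0/4$. Their preimages under $T_R$ cover $R$ and have thickness at most $h/4$, and the fullest of them gives the required indices.

Let $\Pi$ be the empirical distribution of the flags $T_R\omega_i$ with $\omega_i\in R$. By the choice of $R$,
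\begin{equation}\label{frost}
\Pi(R')\le2\thk(R')^s\quad\text{whenever }\thk(R')\ge\tau .
\end{equation}
In particular $1/N(R)\le2\tau^s$. Also, $D(T_R\omega_i,T_R\omega_j)\notin\tau J$ for $i\ne j$.

$2^0$. Suppose that there is a sequence of such triples $(\Pi_k,J_k,\tau_k)$ with $\tau_k\to0$. Passing to a subsequence, we may assume that $\Pi_k$ converges weakly on $R_0$. From now on $\Pi$ denotes the limit. Every box lies in the interior of a slightly larger one, so $\Pi$ satisfies \eqref{frost} for all boxes. By Lemma~\ref{lem:hl}, $\chi_\Pi$ is integrable. Hence $D$ has a continuous density $\mathsf p$ under $\Pi\otimes\Pi$.

Let $\phi_k$ be translates of one smooth probability density, with $\phi_k$ supported in $J_k$. Only pairs of equal indices contribute to
\[
\frac1{2\pi}\int\widehat\phi_k(\tau_k\lambda)\chi_{\Pi_k}(\lambda)\dd\lambda
=\iint\tau_k^{-1}\phi_k(D/\tau_k)\dd\Pi_k\dd\Pi_k\le C\tau_k^{s-1}\to0 .
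\]
On the left, the integrand is bounded by $1$ and tends pointwise to $\chi_\Pi$. We have $|\widehat\phi_k(z)|\le C(1+|z|)^{-s}$. By Lemma~\ref{lem:hl}, the range $\Lambda\le|\lambda|\le2\Lambda$ contributes at most
\[
C(1+\tau_k\Lambda)^{-s}\Lambda^{s_*}\max(\Lambda^{-1},\tau_k)^s\le C\Lambda^{s_*-s},
\]
uniformly in $k$. We may therefore pass to the limit, which gives $\mathsf p(0)=0$.

$3^0$. We show that for all $u,w,\tau>0$
\begin{equation}\label{local}
I_\tau(u,w):=\iint\varphi_\tau(D)\,\mathbf 1\{|X|\le u,\ |\Xi|\le w\}\dd\Pi\dd\Pi\le C(uw)^{s-1}.
\end{equation}
Let $\tau\ge uw$. For fixed $\omega$, the contributing flags $\omega'$ lie in at most $2\tau/(uw)$ boxes of thickness $uw$. So \eqref{local} follows from \eqref{frost}.

Let $\tau<uw$ and $R=R(\omega_0,2u,2w)$. Apply Lemma~\ref{lem:hl} to the image of $\Pi|_R$ under $T_R$, and use the trivial bound $\Pi(R)^2$ for $|\lambda|\le1$. The corresponding function $\chi$ has $L_1$ norm at most $C(uw)^s\Pi(R)$. By Fourier inversion and rescaling,
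\[
\iint_{R\times R}\varphi_\tau(D)\dd\Pi\dd\Pi\le C(uw)^{s-1}\Pi(R).
\]
If $(\omega,\omega')$ contributes to $I_\tau(u,w)$ and $\omega\in R(\omega_0,u,w)$, then both flags lie in $R$, by \eqref{cocycle}. For every $\omega$, the set $\{\omega_0:\omega\in R(\omega_0,u,w)\}$ has Lebesgue measure $c_n(uw)^{n+1}$. Integrating the last display over $\omega_0$ proves \eqref{local}.

$4^0$. Summing over $u,w\in\{2,1,\frac12,\dots\}$, we have
\[
\iint\varphi_\tau(D)\,V\dd\Pi\dd\Pi\le C\sum_{u,w}(uw)^{-n/2}I_\tau(u,w).
\]
By \eqref{local}, the terms are bounded by the summable family $C(uw)^{s-s_*}$. Taking $\tau=8$ and using $|D|\le4$ shows that $\iint V\dd\Pi\dd\Pi<\infty$. As $\tau\to0$ every term tends to zero, because $I_\tau(u,w)\le\int\varphi_\tau\mathsf p\to\mathsf p(0)=0$. So the sum tends to zero, which contradicts Lemma~\ref{lem:pos}.
\end{proof}

\end{document}
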